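# The Price of Fast Personalization on Directed Networks: Tight Noiseless Rates for Partial Gradient Push with Fixed Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Federated Partial Gradient Push (DFedPGP), due to Liu et al., learns a shared representation by push-sum while each client trains a private head. Its $O(1/\sqrt T)$ guarantee uses a vanishing head step and has a network-dependent leading term. We determine how far this guarantee can be improved for a fixed mixing matrix, exact gradients, a common initial representation and a small constant shared step. The losses are smooth and non-convex, with bounded gradient diversity.

Let $a$ and $b$ be the total shared step and head step per round, and normalize the problem constants to one. On every non-reversible network, including every network with a one-way link, the worst-case average squared shared gradient is
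$$\Theta\big(1/(aT)+a^2+\min\{1,ab\}\big)\qquad(aT\ge1).$$
For small $ab$, we identify the coefficient of the last term up to absolute constants. The best rate over small $a$ is $\Theta(T^{-2/3}+\min\{1,\sqrt{b/T}\})$, whereas symmetric positive semidefinite mixing gives $O(T^{-2/3})$ for every $b$.

We also give an example with $b=1$ and $\Omega(1/a)$ clients in which an error of order $a$ persists from every initialization. Finally, we show that linear bias corrections with inexact consensus, such as gradient tracking, can fail to converge once $ab$ exceeds a constant.

## 1. Introduction

In Decentralized Personalized Federated Learning, clients learn individual models by exchanging messages with their neighbors. DFedPGP [1] combines two ideas for this setting. Each model is split into a shared representation and a private head, and only the representation is averaged, by push-sum over a directed graph.

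Theorem 1 of [1] gives the rate $O(1/\sqrt T)$ when both blocks take a total step of order $T^{-1/2}$ per round. One leading term is proportional to
$$\frac{\chi^2C^2(\sigma_u^2+\sigma_g^2)}{(1-q)^2\sqrt T}.\tag{1}$$
Here $\chi$ measures the coupling between the blocks, $\sigma_u^2$ is the gradient noise, $\sigma_g^2$ is the gradient diversity, and $C,q$ describe mixing. Without personalization, the network affects only lower-order terms [8, 12]. One may therefore suspect that (1) is an artifact of the proof. The restriction on the head step looks equally artificial, since a head step only lowers its owner's loss.

We show that, on a fixed non-reversible network with exact gradients, either feature can be removed but not both. Heterogeneous gradients displace each client's copy of the representation, and the head adapts to this displacement. If influence is not reciprocal, the heads can chase one another forever and drag the representation along. Faster heads drag it harder.

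Our contributions are as follows. All of them concern fixed networks, exact gradients and small constant shared steps, under the assumptions of Section 4.1.

- We prove matching bounds for DFedPGP on every non-reversible network, for all numbers of local steps. For small $ab$, the cost of personalization is governed by the skew part of the network's fundamental matrix.
- We derive a trade-off between shared and personal stationarity that tuning cannot remove. Reversible networks beat it by a polynomial factor.
- We construct a large, well-connected example in which the error persists from every initialization.
- We show that bias-corrected linear methods with inexact consensus need a number of rounds that grows at least linearly in the head step.

## 2. Related Work

**Personalized Federated Learning (PFL).** FedRep [5] takes many head steps per round. Pillutla et al. [2] introduced the non-convex assumptions used here, and Chen et al. [3] sharpened their server-based upper bounds. The lower bounds of [6, 7] concern convex formulations that personalize through a penalty.

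**Decentralized Federated Learning (DFL).** Shi et al. [4] proved an $O(1/\sqrt T)$ bound for partial personalization with symmetric mixing. Without personalization, Koloskova et al. [8] obtained the noiseless rate $O(T^{-2/3})$ for symmetric mixing. They also showed, for strongly convex losses, that the heterogeneity bias is unavoidable. Our Lemma 4 adapts that observation to push-sum with local steps. Symmetric gossip descends a penalized objective [9, 10], and Theorem 2(c) uses this idea.

**Push-sum over Directed Graphs.** Push-sum [11] underlies stochastic gradient push [12] and Push-DIGing [13]. Liang et al. [14] proved oracle lower bounds in terms of the spectral gap and the imbalance of the stationary weights. Wang et al. [15] showed that stochastic Push-Pull can lose linear speedup on periodic networks. Neither work has private variables. The effect studied here needs no noise, imbalance or time variation.

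Asymmetric coupling is known to destabilize saddle-point dynamics [16] and to cause persistent rotation in physical systems [17]. Our examples use that mechanism. We also borrow the Lyapunov–Perron method from dynamical systems and the energy viewpoint of dissipativity theory [18]. To our knowledge, the term $\min\{1,ab\}$, its coefficient and the resulting trade-off are new.

## 3. Methodology

### 3.1 Problem Setup

**Partial Personalization.** There are $m\ge2$ clients, who minimize
$$F(u,V)=\frac1m\sum_{j=1}^mF_j(u,v_j),\qquad V=(v_1,\dots,v_m).$$
For an array $x=(x_1,\dots,x_m)$ of vectors, $\bar x$ is its mean. We use $\langle x,y\rangle=\frac1m\sum_jx_j\cdot y_j$ and the associated norm $\|x\|$. Matrices act on the client index. Put $J=\mathbf 1\mathbf 1^\top/m$ and $\Pi=I-J$. We identify $\mathbb R^2$ with $\mathbb C$ and write $x^*$ for the conjugate transpose.

**Directed Graph Network.** The mixing matrix $P$ is fixed, column-stochastic and primitive. Let $\mu>0$ satisfy $P\mu=\mu$ and $\bar\mu=1$, and let $D=\operatorname{diag}(\mu)$. The network is *reversible* if $PD$ is symmetric. A single one-way link rules this out. Define
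$$A_k=D^{-1}P^k-J,\qquad G=\sum_{k\ge1}A_k,\qquad S=\tfrac12\Pi(G-G^\top)\Pi,\qquad\kappa=\|S\|_2 .$$
The matrix $G$ is a centered form of the fundamental matrix of the chain. Lemma 2 shows that $\kappa=0$ exactly when $P$ is reversible.

### 3.2 Algorithm

DFedPGP starts from $u_j^0=z_j^0=u^0$ and $\mu_j^0=1$. Round $t$ has three stages.

1. From $v_j^t$, client $j$ takes $K_v$ steps $v\leftarrow v-\eta_v\nabla_vF_j(z_j^t,v)$ and obtains $v_j^{t+1}$.
2. From $u_j^t$, it takes $K_u$ steps $u\leftarrow u-\eta_u\nabla_uF_j(u/\mu_j^t,v_j^{t+1})$ and obtains $u_j^{t+1/2}$.
3. The clients set $u^{t+1}=Pu^{t+1/2}$, $\mu^{t+1}=P\mu^t$ and $z_j^{t+1}=u_j^{t+1}/\mu_j^{t+1}$.

The errors are
$$\Delta_u^t=|\nabla_uF(\bar u^t,V^{t+1})|^2,\qquad\Delta_v^t=\frac1m\sum_j|\nabla_vF_j(z_j^t,v_j^t)|^2 .$$
These are the measures of [1], except that we evaluate the head gradient at $z_j^t$, where the algorithm computes it, rather than at $u_j^t$. The two points agree when $P$ is doubly stochastic. We write $\mathcal E_u$ and $\mathcal E_v$ for the averages over $0\le t<T$.

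## 4. Theoretical Analysis

### 4.1 Assumption

We rescale the blocks so that their smoothness constants $L_u,L_v$ equal one, and set
$$a=\eta_uK_u,\qquad b=\eta_vK_v .$$
In the original units, $a=L_u\eta_uK_u$, $b=L_v\eta_vK_v$, and the parameter $\sigma^2$ below is $\sigma_g^2/L_u$.

**Assumption 1 (Smoothness).** Each of $\nabla_uF_j$ and $\nabla_vF_j$ is $1$-Lipschitz in its own block and $\chi$-Lipschitz in the other, where $0<\chi\le1$.

**Assumption 2 (Partial Gradient Diversity [2]).** For all $u$ and $V$,
$$\frac1m\sum_j|\nabla_uF_j(u,v_j)-\nabla_uF(u,V)|^2\le\sigma^2 .$$

**Assumption 3 (Initial Gap).** With $F^*=\inf F$, we have $F(u^0,V^0)-F^*\le\Delta$, where $\Delta\ge\sigma^2>0$.

An *instance* consists of losses and an initial point satisfying these assumptions. Let $\mathcal R_u$ and $\mathcal R_v$ be the suprema of $\mathcal E_u$ and $\mathcal E_v$ over all instances.

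The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $P$ and may change from line to line. **Throughout, $0<\eta_v\le1$ and $0<a\le c$.** The integers $K_u,K_v\ge1$ are arbitrary.

### 4.2 Challenge and Proof

**Challenges of the Analysis.** The lower bound needs an exact trajectory that starts from consensus, although the push-sum weights are not yet stationary. The upper bound cannot use only the size of the consensus error, because size does not distinguish reversible networks from the others. Both difficulties are handled in the appendix, which contains all proofs.

**Theorem 1 (Lower Bound).** Let $P$ be non-reversible. There is an instance with $u\in\mathbb R^4$ and scalar heads such that
$$\Delta_u^t\ge10^{-5}\kappa^2\sigma^2\min\{\chi^2ab,\,c\}\qquad\text{for every }t\ge0 .$$
If $\chi^2ab\le c$, the same instance has $\Delta_v^t\ge10^{-5}\kappa^2\chi^2a^2\sigma^2$ for every $t\ge C$.

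**Theorem 2 (Upper Bound).** The following statements hold for every instance.

(a) If $\chi^2ab\le c$, then
$$\mathcal E_u+\frac{\min\{b,1\}}{6a}\,\mathcal E_v\le\frac{4\Delta}{aT}+4\kappa^2\chi^2ab\,\sigma^2+Ca^2\sigma^2.\tag{2}$$

(b) For every $b$, we have $\mathcal E_u\le4\Delta/(aT)+C\sigma^2$.

(c) If $P$ is symmetric and positive semidefinite, then (2) holds with $\kappa=0$ for every $b$.

**Corollary 1 (Worst-Case Error).** If $P$ is non-reversible and $aT\ge1$, then
$$\mathcal R_u\asymp\frac{\Delta}{aT}+a^2\sigma^2+\sigma^2\min\{1,\chi^2ab\}.$$

**Corollary 2 (Tuned Rates).** Let $\Delta=\sigma=\chi=1$ and $T\ge C$.

(a) If $P$ is non-reversible, then
$$\inf_{a\le c}\mathcal R_u\asymp T^{-2/3}+\min\{1,\sqrt{b/T}\}.$$
If $P$ is symmetric and positive semidefinite, the infimum is $O(T^{-2/3})$ for every $b$.

(b) If $P$ is non-reversible, all permitted step sizes satisfy
$$\mathcal R_u^2\,\mathcal R_v\ge c/T^2 .$$
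This is tight: for each $\nu\in[\frac13,\frac12]$, one can attain $\mathcal R_u=O(T^{\nu-1})$ together with $\mathcal R_v=O(T^{-2\nu})$. If $P$ is reversible, one can attain $\mathcal R_u=O(T^{-2/3})$ together with $\mathcal R_v=O(T^{-1})$, so the product is $O(T^{-7/3})$.

**Remark 1.** These results show how far (1) can be improved in our setting. At the step sizes $a=b=T^{-1/2}$ of [1], the network contributes only $O(1/T)$. The rate $T^{-1/2}$ survives when $b$ is raised to a constant, and no further. At $b=1$ and $a=T^{-1/2}$, a term of the form (1) is really present, with $\kappa$ in place of $C/(1-q)$.

**Remark 2.** With the usual head step $\eta_v=1/L_v$, we have $b=K_v$. The best rate on a non-reversible network is then of order $\min\{1,\sqrt{K_v/T}\}$. Additional head steps therefore slow down the shared representation in the worst case.

**Remark 3.** Liu et al. bound the diversity of each client separately. Our instances satisfy that stronger assumption after their amplitude is reduced by a factor depending on $P$. For circulant $P$, Theorem 1 needs no reduction. Fixed graphs and exact gradients are allowed in [1], so the lower bounds also apply to the class studied there.

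## 5. Examples

### 5.1 The Network Coefficient

Let $R$ be the cyclic shift, $(Rx)_j=x_{j-1}$. For circulant $P$, Fourier diagonalization gives
$$\kappa=\max_{\lambda\ne1}\big|\operatorname{Im}(1-\lambda)^{-1}\big|,$$
where $\lambda$ ranges over the eigenvalues of $P$.

The directed ring $(I+R)/2$ has $\kappa=\cot(\pi/m)$, much less than its inverse spectral gap, which has order $m^2$. On three nodes, $(1-\varepsilon)I+\varepsilon R$ has $\kappa=1/(2\sqrt3\,\varepsilon)$, which has the order of the inverse gap as $\varepsilon\to0$. Thus the squared inverse gap in (1) is the right factor for some networks and an overestimate for others.

### 5.2 An Error That Persists from Every Initialization

Theorem 1 concerns one initial point, and we do not claim that its trajectory is stable. With enough clients, the initial point does not matter.

**Theorem 3.** There is an absolute constant $a_0>0$ with the following property. Let $a\le a_0$, $m\ge100/a$, $K_u=K_v=\eta_v=1$ and $P=(J+R)/2$. There are losses that are bounded below and satisfy Assumptions 1 and 2 with $\chi=1$ and $\sigma=3$, such that from every initialization
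$$\liminf_{t\to\infty}\Delta_u^t\ge10^{-6}a\qquad\text{and}\qquad|\bar u^t|\to\infty .$$
The clients may even start from different representations.

This network is well connected, since $\|P-J\|_2=1/2$. Replacing it by $(P+P^\top)/2$ gives $\limsup_T\mathcal E_u\le Ca^2$ on the same losses from any common start, with an absolute constant $C$ (Appendix A.3).

### 5.3 Bias Correction

A *linear method* updates the heads as in stage 1 and then evaluates $p_j^t=\nabla_uF_j(z_j^t,v_j^{t+1})$. Starting from $\bar u^0=u^0$, its query points obey
$$\bar u^{t+1}=\bar u^t-a\bar p^t,\qquad z_j^t=\bar u^t+e_j^t,\qquad e^t=-a\sum_{k=1}^tA_{t,k}\,p^{t-k}.\tag{3}$$
The real matrices $A_{t,k}$ are independent of the step sizes and the losses. For some matrices $A_k$ and some $q\in(0,1)$, they satisfy
$$\|A_k\|_2\le Cq^k,\qquad\|A_{t,k}-A_k\|_2\le Cq^t\qquad(1\le k\le t).\tag{4}$$
Again put $G=\sum_kA_k$. The method is *bias-corrected* if $\Pi G\Pi=0$. It has *inexact consensus* if $\Pi A_k\Pi\neq0$ for some $k$. Push-DIGing [13] has both properties whenever $P$ has rank greater than one (Appendix A.6).

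**Theorem 4.** Consider a bias-corrected linear method with inexact consensus, and let $c,C$ depend on the method. If $\chi^2ab\ge C$, some instance has $\Delta_u^t\ge c\sigma^2$ for every $t$. Consequently, for every $b$,
$$\inf_{a\le c}\mathcal R_u\ge c\min\{\sigma^2,\ \chi^2b\Delta/T\}.$$

This holds on undirected networks too. With normalized constants and $b\gg T^{1/3}$, these methods are slower in the worst case than uncorrected gossip with symmetric positive semidefinite weights.

## 6. Conclusion

On a fixed non-reversible network with exact gradients and a small shared step, training private heads has a cost. For small $\chi^2ab$, this cost is $\kappa^2\chi^2ab\sigma^2$ up to absolute constants. It explains when the network term in the DFedPGP bound is needed, and it forces a trade-off between the two stationarity errors.

**Future Works.** Our upper bounds do not cover gradient noise or time-varying graphs, including the random graphs in the experiments of [1]. Finding the analogue of $\kappa$ in those settings remains open.

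## References

[1] Y. Liu, Y. Shi, Q. Li, B. Wu, X. Wang, L. Shen. Decentralized directed collaboration for personalized federated learning. CVPR, 2024. arXiv:2405.17876.

[2] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.

[3] Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409.

[4] Y. Shi et al. Towards more suitable personalization in federated learning via decentralized partial model training. arXiv:2305.15157.

[5] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[6] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.

[7] A. Sadiev et al. Decentralized personalized federated learning: lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190.

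[8] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[9] K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016.

[10] J. Zeng, W. Yin. On nonconvex decentralized gradient descent. IEEE Trans. Signal Process., 2018.

[11] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[12] M. Assran, N. Loizou, N. Ballas, M. Rabbat. Stochastic gradient push for distributed deep learning. ICML, 2019.

[13] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.

[14] L. Liang, X. Huang, R. Xin, K. Yuan. Understanding the influence of digraphs on decentralized optimization. arXiv:2312.04928.

[15] F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422.

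[16] B. Gharesifard, J. Cortés. Distributed continuous-time convex optimization on weight-balanced digraphs. IEEE Trans. Autom. Control, 2014.

[17] M. Fruchart, R. Hanai, P. Littlewood, V. Vitelli. Non-reciprocal phase transitions. Nature, 2021.

[18] J. C. Willems. Dissipative dynamical systems, Part I. Arch. Ration. Mech. Anal., 1972.

# Supplementary Material

## A. Proof of Theoretical Analysis

### A.1 Preliminary Lemmas

Let $h$ be the odd function with $h'(x)=\min\{1,\max\{0,2-|x|\}\}$. Put $h_r(x)=rh(x/r)$, applied to each real coordinate separately. This map is the identity on $[-r,r]$, is $1$-Lipschitz, and has a $(1/r)$-Lipschitz derivative. It is bounded by $3r/2$ on $\mathbb R$, and hence by $3r$ on $\mathbb C$.

**Lemma 1 (Linear Response).** In DFedPGP, let $p_j^t$ be the average of the $K_u$ gradients used in stage 2. Then (3) and (4) hold with $A_{t,k}=\operatorname{diag}(\mu^t)^{-1}P^k-J$. Moreover, $\mu_j^t\ge c$.

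*Proof.* Unrolling $u^{t+1}=P(u^t-ap^t)$ gives
$$u_j^t=\mu_j^tu^0-a\sum_{k=1}^t(P^kp^{t-k})_j.$$
Averaging over $j$ and dividing by $\mu_j^t$, respectively, give (3). By the Perron–Frobenius theorem, $\|P^k-DJ\|_2\le Cq^k$ for some $q\in(0,1)$. The positive vectors $\mu^t=P^t\mathbf 1$ therefore converge to $\mu>0$ at rate $q^t$. The remaining claims follow. ∎

**Lemma 2 (Network Structure).** We have $\kappa=0$ if and only if $P$ is reversible. If $P$ has rank greater than one, then $\Pi A_1\Pi\ne0$. With $G_-=(G-G^\top)/2$, there is a symmetric matrix $\Sigma$ such that
$$G=\Sigma+S+2G_-J.\tag{5}$$

*Proof.* Put $Q=P-DJ$. Then $A_k=D^{-1}Q^k$ and $A_k\mu=A_k^\top\mu=0$. Since $\mathbb R^m=\mathbf 1^\perp\oplus\mathbb R\mu$, a matrix $M$ with $M\mu=M^\top\mu=0$ and $\Pi M\Pi=0$ must vanish. Applied to $A_1$, this proves the second claim. Applied to $G_-$, it shows that $\kappa=0$ exactly when $G$ is symmetric.

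The matrix $D+DGD=(I-Q)^{-1}D$ has inverse $D^{-1}-D^{-1}P+J$. Hence $G$ is symmetric exactly when $D^{-1}P$ is, which is reversibility.

Finally, $JG_-J=0$ gives $G_-=S+2G_-J+(JG_--G_-J)$. The last bracket is symmetric, which proves (5). ∎

Put $\rho=(1+q)/2$ and $G(\zeta)=\sum_{k\ge1}A_k\zeta^{k-1}$.

**Lemma 3 (Rotating Inputs).** Assume (3) and (4). Let $w$ be a complex array, let $\zeta=e^{-i\theta}\ne1$, and set $p_\circ^t=e^{i\theta(t+1)}w$ for $t\in\mathbb Z$. Suppose that $\|p^t-p_\circ^t\|\le\|w\|\rho^t$ for $t\ge0$, and that
$$u^0=-\frac{a\bar w}{1-\zeta}+a\sum_{t\ge0}(\bar p^t-\bar p_\circ^t).$$
Then, with $C$ independent of $\theta$,
$$\Big\|z^t+ae^{i\theta t}\Big(\frac{Jw}{1-\zeta}+G(\zeta)w\Big)\Big\|\le Ca\|w\|\rho^t .$$

*Proof.* By (3),
$$\bar u^t+\frac{ae^{i\theta t}\bar w}{1-\zeta}=a\sum_{l\ge t}(\bar p^l-\bar p_\circ^l),$$
$$e^t+ae^{i\theta t}G(\zeta)w=-a\sum_{k\le t}A_k(p-p_\circ)^{t-k}-a\sum_{k\le t}(A_{t,k}-A_k)p^{t-k}+a\sum_{k>t}A_kp_\circ^{t-k}.$$
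Each sum is $O(\|w\|\rho^t)$, because $q<\rho<1$. ∎

**Lemma 4 (Baseline Lower Bounds).** For DFedPGP and for every linear method,
$$\mathcal R_u\ge\frac{\Delta}{2(1+aT)},\qquad\mathcal R_v\ge\frac{2\Delta}T .$$
For DFedPGP with non-reversible $P$ and $aT\ge1$, we also have $\mathcal R_u\ge ca^2\sigma^2$.

*Proof.* Take $F_j=\gamma h_r(u)$ and $u^0=0$, with $\gamma^2=\Delta/(2(1+aT))$ and $r=\gamma(1+aT)$. The initial gap is $3\gamma r/2\le\Delta$. By induction using (3), all points visited before round $T$ have modulus at most $a\gamma(T+C)\le r$. Thus $\Delta_u^t=\gamma^2$ for $t<T$.

For the second bound, take $F_j=v^2/2$ and $v_j^0=\sqrt{2\Delta}$, so that $\Delta_v^0=2\Delta$.

For the third, $S\ne0$ lets us choose a real $\alpha$ with $\bar\alpha=0$, $\max_j|\alpha_j|=1$ and $G\alpha\ne0$. Put
$$\xi_{j,k}=(G\alpha)_j+\frac{k\alpha_j}{K_u\mu_j}\qquad(0\le k<K_u).$$
For $k<K_u/2$ we have $(G\alpha)_j=2\xi_{j,k}-\xi_{j,2k}$. Summing absolute values over these $k$ gives $\operatorname{avg}_k|\xi_{j,k}|\ge|(G\alpha)_j|/6$.

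Let $f'(u)=\frac34u\pm\frac14|u|$. For one choice of sign, $B=\operatorname{avg}_{j,k}f'(-\xi_{j,k})$ satisfies
$$|B|\ge\tfrac14\operatorname{avg}_{j,k}|\xi_{j,k}|\ge c.$$
Take $F_j=\sigma\alpha_ju+f(u)$ and $u^0=0$. This is an instance, and $|\bar u^t|\le2\sqrt{\Delta_u^t}$.

Let $z_j^{t,k}$ be the local query points, and put $M_t=\max_{j,k}|z_j^{t,k}+a\sigma\xi_{j,k}|$. Each local gradient in round $t$ differs from $\sigma\alpha_j$ by at most $M_t+Ca\sigma$. Lemma 1 gives
$$M_t\le|\bar u^t|+Ca\sigma\rho^t+Ca\sum_{l\le t}q^{t-l}(M_l+a\sigma).$$
Summing, and using that $a$ is small and $aT\ge1$, we obtain
$$\sum_{t<T}M_t\le CT\big(\sqrt{\mathcal E_u}+a^2\sigma\big).$$

Since $f'$ is $1$-Lipschitz and positively homogeneous, $|\bar p^t-a\sigma B|\le M_t$. Choose $n\in[T/2,T-1]$ with $\Delta_u^n\le3\mathcal E_u$. Summing over $t<n$ yields
$$na\sigma|B|\le|\bar u^n|/a+\sum_{t<T}M_t\le CT\big(\sqrt{\mathcal E_u}+a^2\sigma\big).$$
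For small $a$, this implies $\sqrt{\mathcal E_u}\ge ca\sigma$. ∎

### A.2 Proof of Theorem 1

We use two complex shared coordinates. Disagreement in the first makes the heads turn. The heads then pull the second around a circle.

**Choosing the Rotation.** Choose $\alpha\in\mathbb C^m$ with $S\alpha=i\kappa\alpha$ and $\|\alpha\|=1$. Then $\bar\alpha=0$. Define
$$\tau_j=\operatorname{Im}\big(\alpha_j^*(G\alpha)_j\big),\qquad\omega_j=1+|\alpha_j|^2,$$
so that $\bar\tau=\kappa$ and $\bar\omega=2$. Set
$$\theta=\frac\kappa{48}\min\{\chi^2ab,c\},\qquad\beta_j=\sqrt{\frac{2\theta}\kappa}\Big(\tau_j-\frac{\kappa\omega_j}4\Big),\qquad w_j=(\alpha_j,\beta_j).$$
Then $\bar\beta=\sqrt{\kappa\theta/2}$ and $\beta_j\bar\beta=\theta(\tau_j-\kappa\omega_j/4)$. Decreasing $c$ makes $\theta$ as small as needed.

With $\zeta=e^{-i\theta}$, put
$$Z_j=\alpha_j^*(G(\zeta)\alpha)_j+\frac{\beta_j\bar\beta}{1-\zeta}+\beta_j(G(\zeta)\beta)_j .$$
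Since $G(\zeta)=G+O(\theta)$ and $\theta/(1-\zeta)=-i+O(\theta)$,
$$|Z_j|\le C,\qquad\operatorname{Im}Z_j=\kappa\omega_j/4+O(\theta).\tag{6}$$

Let $N_\gamma(Z)$ be the result of $K_v$ iterations of $\psi\mapsto\psi+(\gamma/K_v)\operatorname{Im}(e^{-i\psi}Z)$, starting from $\psi=0$. All iterates satisfy $|\psi|\le\gamma|Z|$. This fact and the discrete Grönwall inequality give, respectively,
$$|N_\gamma(Z)-\gamma\operatorname{Im}Z|\le\gamma^2|Z|^2,\qquad|N_\gamma(Z')-N_\gamma(Z)|\le\gamma e^{\gamma|Z|}|Z'-Z|.\tag{7}$$
At the endpoints of the interval $[2\theta/(\kappa\omega_j),\,8\theta/(\kappa\omega_j)]$, the function $\gamma\mapsto N_\gamma(Z_j)$ equals $\theta/2+O(\theta^2)$ and $2\theta+O(\theta^2)$. By continuity, some $\gamma_j$ in this interval satisfies $N_{\gamma_j}(Z_j)=\theta$.

**The Losses.** Define positive numbers by
$$s^2=\frac{\sigma^2}{18},\qquad\lambda_j^2=\frac{\gamma_j}{abs^2},\qquad r_j=s\sqrt{\omega_j},\qquad r=s\Big(1+\frac{C_1a}{\sqrt\theta}\Big),$$
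where $C_1$ depends only on $P$ and is fixed below. For $u=(x,y)\in\mathbb C^2$, let
$$F_j(u,v)=s\operatorname{Re}\Big(e^{-i\lambda_jv}\big[\alpha_j^*h_{r_j}(x)+\beta_jh_r(y)\big]\Big).$$
For small $a$ and $\theta$, we have $|\beta_j|r\le s$. Also $\lambda_j^2s^2\omega_j\le8\theta/(\kappa ab)\le\chi^2/6$. The assumptions now follow.

- Since $|F_j|\le3s^2(\omega_j+1)$, we have $|F|\le9s^2$. Every initial gap is at most $\sigma^2\le\Delta$.
- The smoothness in $u$ is at most $\max\{s|\alpha_j|/r_j,\ s|\beta_j|/r\}\le1$.
- The smoothness in $v$ is at most $\lambda_j^2\sup|F_j|\le6\lambda_j^2s^2\omega_j\le1$.
- Both cross constants are at most $\lambda_js\sqrt{\omega_j}\le\chi$.
- Since $|\nabla_uF_j|^2\le s^2\omega_j$, the diversity is at most $2s^2$.

The diversity of an individual client is at most $4s^2\max_j\omega_j$. For circulant $P$ we can take $|\alpha_j|=1$, and this bound is below $\sigma^2$, as stated in Remark 3.

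In the *linear region* $|x|<s$, $|y|<r$, the gradients are
$$\nabla_uF_j=se^{i\lambda_jv}w_j,\qquad\partial_vF_j=s\lambda_j\operatorname{Im}(e^{-i\lambda_jv}w_j^*u).\tag{8}$$

**An Exact Trajectory from Consensus.** Let $\mathcal K$ be the set of real sequences $(\delta_j^t)_{t\ge0}$ with $|\delta_j^t|\le\rho^t$. It is a compact convex subset of $\ell^1$. For $\delta\in\mathcal K$, define
$$\phi_j^t=\theta t+\delta_j^t,\qquad p_j^t=se^{i\phi_j^{t+1}}w_j .$$
Choose $u^0$ as in Lemma 3, applied to $sw$, and define $z^t$ by (3). By that lemma,
$$Z_j^t:=-\frac{e^{-i\phi_j^t}w_j^*z_j^t}{as}\qquad\text{satisfies}\qquad|Z_j^t-Z_j|\le C\rho^t.\tag{9}$$

Now set
$$(\mathcal T\delta)_j^t=\sum_{l\ge t}\big(\theta-N_{\gamma_j}(Z_j^l)\big).$$
By (7) and (9), $|(\mathcal T\delta)_j^t|\le C\theta\rho^t$. Hence $\mathcal T$ maps $\mathcal K$ into itself for small $\theta$. It is continuous by dominated convergence.

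Schauder's theorem states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. At a fixed point of $\mathcal T$,
$$|\delta_j^t|\le C\theta,\qquad\phi_j^{t+1}=\phi_j^t+N_{\gamma_j}(Z_j^t).\tag{10}$$

By Lemma 3, the first coordinate of $z_j^t$ is $O(as)$ and the second is $O(as/\sqrt\theta)$. The same bounds hold at $\bar u^t$ and along the segment from $z_j^t$ to $z_j^t-ap_j^t/\mu_j^t$. These bounds do not involve $C_1$. Choosing $C_1$ large and then $a$ small places all these points in the linear region.

Start DFedPGP at $u^0$ with $v_j^0=\phi_j^0/\lambda_j$. Suppose that it has reached $z_j^t$ and $v_j^t=\phi_j^t/\lambda_j$. By (8), stage 1 advances $\lambda_jv_j$ by $N_{\gamma_j}(Z_j^t)$, because $\eta_v\lambda_j^2s^2a=\gamma_j/K_v$. By (10), it ends at $\phi_j^{t+1}$. Every gradient in stage 2 then equals $p_j^t$. By induction and Lemma 1, the constructed sequence is the algorithm's trajectory.

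**The Errors.** The second coordinate of the shared gradient gives, for small $\theta$,
$$\Delta_u^t\ge s^2(\bar\beta-C\theta)^2\ge\frac{s^2\kappa\theta}4=\frac{\kappa^2\sigma^2}{3456}\min\{\chi^2ab,c\}.$$
For $t\ge C$, (6) and (9) give $\operatorname{Im}Z_j^t\ge\kappa\omega_j/8$. Using $\gamma_j\ge2\theta/(\kappa\omega_j)$,
$$\Delta_v^t=\frac1m\sum_j\big(\lambda_jas^2\operatorname{Im}Z_j^t\big)^2\ge\frac{\kappa\theta as^2}{16b}.$$
When $\chi^2ab\le c$, the right side equals $\kappa^2\chi^2a^2\sigma^2/13824$. ∎

### A.3 Proof of Theorem 2

The constants in this proof depend only on those in (4) and on $\inf_{j,t}\mu_j^t$. In particular, they are absolute for symmetric $P$ with $\|P-J\|_2\le1/2$.

Put $n=T-1$ and $[x]^2=\sum_{t=0}^n\|x^t\|^2$. Define
$$g_j^t=\nabla_uF_j(\bar u^t,v_j^{t+1}),\qquad X^2=\sum_{t=0}^n|\bar g^t|^2=T\mathcal E_u,\qquad Y=a[g].$$
Assumption 2 gives $\|\Pi g^t\|\le\sigma$, so $Y^2\le a^2(X^2+\sigma^2T)$.

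**Local Drift.** Let $\ell$ be the largest displacement of client $j$'s query point during stage 2. Smoothness gives $\ell\le Ca(|g_j^t|+|e_j^t|+\ell)$. For small $a$, it follows that
$$|p_j^t-g_j^t|\le|e_j^t|+\ell\le2|e_j^t|+Ca|g_j^t|.$$
By (3), (4) and Young's convolution inequality, $[e]\le Ca[p]$. Also $\|e^n\|\le Ca\max_{t\le n}\|p^t\|$. Combining these bounds,
$$[e]+[p-g]\le CY,\qquad\|e^n\|\le Ca(\sigma+X+Y).\tag{11}$$

**Analysis of the $v$-Step.** Let $v_j^{t,k}$ be the iterates of stage 1, and put
$$H_t=\frac{\eta_v}m\sum_j\sum_{k<K_v}|\nabla_vF_j(z_j^t,v_j^{t,k})|^2,\qquad H=\sum_{t=0}^nH_t .$$
Stage 1 lowers the average local loss by at least $H_t/2$. Cauchy–Schwarz gives $\|V^{t+1}-V^t\|^2\le bH_t$. Each step retains at least a fraction $1-\eta_v$ of the head gradient's norm, so
$$H_t\ge\frac{1-(1-\eta_v)^{2K_v}}{2-\eta_v}\,\Delta_v^t\ge\frac{\min\{b,1\}}3\,\Delta_v^t.\tag{12}$$

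**Analysis of the $u$-Step.** Let $\Phi_t=\frac1m\sum_jF_j(z_j^t,v_j^{t+1})$. Put $y^t=z^t-z^{t-1}$ for $t\ge1$, and $y^0=0$. We have $\Phi_0+H_0/2\le F(u^0,V^0)$. For $t\ge1$, smoothness gives
$$\Phi_t+\tfrac12H_t\le\Phi_{t-1}+\langle g^{t-1},y^t\rangle+\|e^{t-1}\|\|y^t\|+\tfrac12\|y^t\|^2 .$$
Since $F(\bar u^n,V^{n+1})\ge F^*+\frac12|\bar g^n|^2$, smoothness also gives
$$\Phi_n\ge F^*+\tfrac12|\bar g^n|^2+\langle g^n,e^n\rangle-\tfrac12\|e^n\|^2 .$$
Summing yields
$$\tfrac12|\bar g^n|^2+\tfrac12H\le\Delta+\Lambda+CY[y]+\tfrac12[y]^2+\tfrac12\|e^n\|^2,\tag{13}$$
where $\Lambda=\sum_{t=1}^n\langle g^{t-1},y^t\rangle-\langle g^n,e^n\rangle$.

**Isolating the Skew Part.** Set $g^t=0$ for $t<0$. Put $d^t=g^t-g^{t-1}$ and $W=[d]+Y$. By (3), $e^t=-aGg^{t-1}+ar^t$, where
$$r^t=-\sum_{k\le t}A_{t,k}(p-g)^{t-k}-\sum_{k\le t}(A_{t,k}-A_k)g^{t-k}+\sum_{k\ge1}A_k(g^{t-1}-g^{t-k}).$$
We bound the three sums in the norm $[\cdot]$.

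- The first is at most $CY$, by (11).
- The second is at most $C[d]$, by (4) and $\|g^l\|\le\sqrt{l+1}\,[d]$.
- The third is at most $\sum_kCq^k(k-1)[d]\le C[d]$.

Therefore $[r]\le CW$. For $t\ge1$ we have $y^t=-aJp^{t-1}-aGd^{t-1}+a(r^t-r^{t-1})$, so $[y]\le Ca(X+W)$.

Summation by parts, with $e^0=0$, gives
$$\begin{aligned}\Lambda&=-a\sum_{t<n}\bar g^t\cdot\bar p^t-\sum_{t=1}^n\langle d^t,e^t\rangle\\&\le-a\sum_{t<n}|\bar g^t|^2+a\sum_{t=1}^n\langle d^t,Gg^{t-1}\rangle+Ca(XW+W^2).\end{aligned}$$
Now use (5). The symmetric part telescopes:
$$\sum_{t=1}^n\langle d^t,\Sigma g^{t-1}\rangle=\tfrac12\langle g^n,\Sigma g^n\rangle-\tfrac12\sum_{t=0}^n\langle d^t,\Sigma d^t\rangle\le C(|\bar g^n|^2+\sigma^2+W^2).$$
The part $2G_-J$ contributes at most $CXW$. Since $\|Sg^t\|\le\kappa\sigma$, the part $S$ contributes at most $\kappa\sigma\sqrt T\,[d]_+$, where $[d]_+$ omits the term $t=0$.

Substitute these bounds into (13). For $\frac12-Ca\ge a$, we obtain
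$$aX^2+\tfrac12H\le\Delta+a\kappa\sigma\sqrt T\,[d]_++Ca\big(XW+W^2+aX^2+\sigma^2\big).\tag{14}$$

**Obtaining the Final Bounds.** For $t\ge1$, let
$$f_j^t=\nabla_uF_j(\bar u^t,v_j^{t+1})-\nabla_uF_j(\bar u^t,v_j^t),$$
and put $f^0=0$. Then $\|d^t-f^t\|\le a|\bar p^{t-1}|$ for $t\ge1$, so $[d]_+\le[f]+aX+CaY$. Also $\|d^0\|^2\le2(\Phi_0-F^*)+\sigma^2\le3\Delta$. Hence
$$W^2\le C\big(\Delta+[f]^2+a^2X^2+a^2\sigma^2T\big).$$
In (14), use $CXW\le X^2/8+C'W^2$ and $a\kappa\sigma\sqrt TX\le X^2/8+Ca^2\sigma^2T$. For small $a$, this gives
$$\tfrac12aX^2+\tfrac12H\le2\Delta+a\kappa\sigma\sqrt T\,[f]+Ca[f]^2+Ca^3\sigma^2T.\tag{15}$$

*Part (a).* We have $[f]^2\le\chi^2bH$. Thus
$$a\kappa\sigma\sqrt T[f]\le H/8+2\kappa^2\chi^2a^2b\sigma^2T.$$
When $\chi^2ab\le c$, also $Ca[f]^2\le H/8$. Now (12) and (15) give (2).

*Part (b).* For any signs $\varepsilon_j$, the array $(\varepsilon_jf_j^t)_j$ is the difference of two gradient arrays at $\bar u^t$. Its projection by $\Pi$ therefore has norm at most $2\sigma$. Averaging the squared norm over independent uniform signs gives $(1-1/m)\|f^t\|^2\le4\sigma^2$. Substituting $[f]^2\le8\sigma^2T$ into (15) proves the claim.

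*Part (c).* Here $\mu^t=\mathbf 1$, $\bar e^t=0$ and $z^t=P(z^{t-1}-ap^{t-1})$. Project onto an eigenspace of $P$ with eigenvalue $\lambda\in(0,1]$. There $ap^{t-1}=-y^t-(\lambda^{-1}-1)z^t$, so
$$a\langle p^{t-1},y^t\rangle\le-\|y^t\|^2-\tfrac12(\lambda^{-1}-1)\big(\|z^t\|^2-\|z^{t-1}\|^2\big).$$
The projection of $z^0$ vanishes if $\lambda<1$. On the kernel of $P$, every $z^t$ vanishes. Summing over time and eigenspaces gives $\sum_t\langle p^{t-1},y^t\rangle\le-[y]^2/a$. Hence
$$\Lambda\le-[y]^2/a+CY[y]+\sigma\|e^n\|.$$
Insert this into (13), and use $\sigma^2\le\Delta$ and Young's inequality:
$$\frac7{8a}[y]^2+\tfrac12|\bar g^n|^2+\tfrac12H\le\tfrac32\Delta+CaY^2+\|e^n\|^2 .$$
Finally,
$$[y]^2\ge a^2\sum_{t<n}|\bar p^t|^2\ge a^2\Big(\tfrac34\sum_{t<n}|\bar g^t|^2-CY^2\Big).$$
Together with (11), this gives $\frac12aX^2+\frac12H\le2\Delta+Ca^3\sigma^2T$ for small $a$. Apply (12). ∎

### A.4 Proof of the Corollaries

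Corollary 1 follows from Theorem 1, Lemma 4 and Theorem 2(a, b).

For Corollary 2(a), Lemma 4 gives $\mathcal R_u\ge1/4$ if $aT<1$. Otherwise use Corollary 1 with
$$\frac1{aT}+a^2\ge T^{-2/3},\qquad\frac1{aT}+\min\{1,ab\}\ge\min\{1,\sqrt{b/T}\}.$$
For the upper bound, take $a=\min\{T^{-1/3},(bT)^{-1/2}\}$ if $b\le T$, and $a=T^{-1/3}$ otherwise. In the semidefinite case, take $a=T^{-1/3}$ in Theorem 2(c).

For Corollary 2(b), suppose first that $aT<1$ or $ab>c$. Then $\mathcal R_u\ge c$ and $\mathcal R_v\ge2/T$. In the remaining case, $\mathcal R_u\ge1/(4aT)$ by Lemma 4, and $\mathcal R_v\ge ca^2$ by Theorem 1. Both cases give the product bound.

The stated rates follow from (2), with $(a,b)=(T^{-\nu},T^{2\nu-1})$ in general and $(a,b)=(T^{-1/3},1)$ when $\kappa=0$. ∎

### A.5 Proof of Theorem 3

**The Losses.** Let $\varepsilon=1/8$ and $\ell=\sqrt{2a}$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and let $\operatorname{Hub}$ be its antiderivative vanishing at zero. Write $u=(x,y)\in\mathbb C^m\times\mathbb R$, with the coordinates $x[l]$ indexed modulo $m$. Define
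$$F_j(u,v)=\operatorname{Hub}(y-\ell v)+\tfrac14|x|^2+\varepsilon\operatorname{Re}\Big(e^{-iv}\big[h_1(x[j])+i\,h_1(x[j-1])\big]\Big).$$
These losses are bounded below. Their smoothness constants are at most $\max\{1,\frac12+\varepsilon\}$ in $u$, at most $2a+6\varepsilon$ in $v$, and at most $\sqrt{2a+2\varepsilon^2}$ across blocks. All three are at most one for small $a$. Each client's shared gradient differs from the mean by at most $2\sqrt{1+2\varepsilon^2}\le3$.

**The Force on a Head.** Fix $l$, and let $\xi_j^t=x_j^t[l]$ be client $j$'s copy of that coordinate. With $\lambda=1-a/2$,
$$\xi^{t+1}=P(\lambda\xi^t-a\varepsilon n^t),$$
where $|n_j^t|\le1$ and $n_j^t=0$ unless $j\in\{l,l+1\}$. Since $P^k=2^{-k}R^k+(1-2^{-k})J$,
$$\Big|\xi_j^t+a\varepsilon\sum_{k=1}^t\lambda^{k-1}2^{-k}n_{j-k}^{t-k}\Big|\le\frac{4\varepsilon}m+o(1)\qquad(t\to\infty).$$
In particular, $|\xi_j^t|<1$ for large $t$. Then $h_1$ acts as the identity, and $n_l^t=e^{iv_l^{t+1}}$.

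For $j=l$, only terms with $k\ge m-1$ occur in the sum. For $j=l+1$, only $k=1$ and terms with $k\ge m$ occur. Hence, for large $t$,
$$|x_j^t[j]|\le\frac{5\varepsilon}m,\qquad\Big|x_j^t[j-1]+\frac{a\varepsilon}2e^{iv_{j-1}^t}\Big|\le\frac{5\varepsilon}m .$$
Let $M_j^t$ be minus the $v$-derivative of the last term of $F_j$ at $(z_j^t,v_j^t)$. Since $m\ge100/a$,
$$\Big|M_j^t-\frac{a\varepsilon^2}2\cos(v_j^t-v_{j-1}^t)\Big|\le\frac{a\varepsilon^2}{10}.\tag{16}$$

**The Heads Align.** Put $e_j^t=y_j^t-\bar y^t$. The matrix $P^k-J$ has $\ell^\infty$ operator norm at most $2^{1-k}$, so $|e_j^t|\le3a$ for large $t$.

Define $f_j^t=\bar y^t-\ell v_j^t$ and $\tilde f_j^t=\bar y^t-\ell v_j^{t+1}$. The updates become
$$\tilde f_j^t=f_j^t-2a\operatorname{clip}(f_j^t+e_j^t)-\ell M_j^t,\qquad f_j^{t+1}=\tilde f_j^t-\frac am\sum_l\operatorname{clip}(\tilde f_l^t+e_l^t).\tag{17}$$
Let $B_t=\max_j|f_j^t|$. The map $f\mapsto f-2a\operatorname{clip}(f)$ is odd and nondecreasing. Therefore, for large $t$,
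$$\max_j|\tilde f_j^t|\le B_t-2a\operatorname{clip}(B_t)+E,\qquad E=6a^2+\ell a\varepsilon^2.$$
For small $a$, it follows that
$$B_{t+1}\le B_t-a\operatorname{clip}(B_t)+(1+a)E+3a^2\le B_t-a\operatorname{clip}(B_t)+2\ell a\varepsilon^2 .$$
Thus $\limsup B_t\le2\ell\varepsilon^2$, and so $\limsup|v_j^t-v_{j-1}^t|\le4\varepsilon^2=1/16$. By (16), $M_j^t\ge a\varepsilon^2/3$ for large $t$.

**The Representation Drifts.** All clips in (17) are eventually inactive. The mean $\varphi^t$ of $\tilde f^t$ then equals $\partial_yF(\bar u^t,V^{t+1})$, and it obeys
$$\varphi^t=(1-2a)(1-a)\varphi^{t-1}-\ell\bar M^t .$$
Hence $\limsup\varphi^t\le-\ell\varepsilon^2/9$, which gives $\liminf\Delta_u^t\ge2a\varepsilon^4/81\ge10^{-6}a$. Since $\bar y^{t+1}=\bar y^t-a\varphi^t$ for large $t$, we also have $\bar y^t\to\infty$. ∎

### A.6 Proof of Theorem 4

We first find a sequence of gradients for which the method supplies energy to every head. We then build losses that produce exactly this sequence.

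**Choosing a Frequency.** By inexact consensus and complex polarization, there is $\alpha\in\mathbb C^m$ with $\bar\alpha=0$ and $\alpha^*A_k\alpha\ne0$ for some $k$. The function
$$\Psi(\zeta)=(1-\zeta)\,\alpha^*G(\zeta)\alpha$$
is analytic for $|\zeta|<1/q$ and is not identically zero. By bias correction, it has a zero of order at least two at $\zeta=1$.

As $\zeta$ approaches $1$ from inside the unit disc, $\arg(1-\zeta)$ can take any value in $(-\pi/2,\pi/2)$. Hence $\operatorname{Re}\Psi<0$ somewhere in the disc. By the minimum principle, $\operatorname{Re}\Psi(\zeta)<0$ for some $\zeta=e^{-i\theta}\ne1$.

Put $\tau_j=-\operatorname{Re}[(1-\zeta)\alpha_j^*(G(\zeta)\alpha)_j]$, and scale $\alpha$ so that $\bar\tau=3$. Let $\beta_j=\tau_j-2$, so that $\bar\beta=1$. For $s>0$ and a small $\theta'>0$, prescribe
$$p_j^t=s\big(e^{i\theta(t+1)}\alpha_j,\ e^{i\theta'(t+1)}\beta_j\big)\qquad(t\ge-1).$$
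Choose $u^0$ by Lemma 3 in each coordinate, and define $z^t$ by (3). That lemma gives
$$(p_j^{t-1}-p_j^t)\cdot z_j^t=as^2\big(\tau_j-\beta_j\bar\beta+O(\theta')+O(\rho^t)\big).$$
Since $\tau_j-\beta_j\bar\beta=2$, we can fix $\theta'$, depending only on the method, so that for all $t$ and $n$,
$$|z_j^t|+|\bar u^t|\le Cas,\qquad\sum_{t=0}^{n-1}(p_j^{t-1}-p_j^t)\cdot z_j^t\ge as^2(n-C).\tag{18}$$

**The Losses.** Let $\ell=s\sqrt{ab}$ and $r=\max_j|p_j^0|\in[s,Cs]$. For $v=(t+x)\ell$, with $t\ge0$ an integer and $x\in[0,1]$, define
$$\Gamma_j(v)=p_j^{t-1}+(3x^2-2x^3)(p_j^t-p_j^{t-1}),\qquad\varphi_j'(v)=-\ell/b-\Gamma_j'(v)\cdot z_j^t .$$
For $v\le0$, let $\Gamma_j(v)=p_j^{-1}$ and $\varphi_j'(v)=-\ell/b$. Set $\varphi_j(0)=0$ and
$$F_j(u,v)=\Gamma_j(v)\cdot h_r(u)+\varphi_j(v).$$

These losses are continuously differentiable, because $\Gamma_j'$ vanishes at multiples of $\ell$. Since $|\Gamma_j|\le r$, they are $1$-smooth in $u$. Their cross constants are at most $Cs/\ell=C/\sqrt{ab}$, and their smoothness in $v$ is at most $Cs^2/\ell^2=C/(ab)$. Thus Assumption 1 holds when $\chi^2ab\ge C$.

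By (18),
$$\varphi_j(n\ell)=-nas^2+\sum_{t=0}^{n-1}(p_j^{t-1}-p_j^t)\cdot z_j^t\ge-Cas^2 .$$
The function $\varphi_j$ varies by at most $Cas^2$ within each interval, and it is nonnegative for $v\le0$. With $v_j^0=0$, the initial gap and the diversity are therefore both at most $Cs^2$. Taking $s=c\sigma$ gives an instance.

On $[t\ell,(t+1)\ell]$ we have $\partial_vF_j(z_j^t,v)=-\ell/b$. So the head moves from $t\ell$ to $(t+1)\ell$ in round $t$, and the shared gradient is then $p_j^t$. By induction, the method follows the prescribed trajectory, and $\Delta_u^t=|\bar p^t|^2=s^2$.

If instead $a<C/(\chi^2b)$, Lemma 4 gives $\mathcal R_u\ge c\min\{\Delta,\chi^2b\Delta/T\}$. Since $\Delta\ge\sigma^2$, the two cases prove the theorem. ∎

**Application to Push-DIGing.** This method uses the same weights $\mu^t$ and query points $z_j^t=u_j^t/\mu_j^t$, with
$$u^{t+1}=P(u^t-ay^t),\qquad y^{t+1}=Py^t+p^{t+1}-p^t,\qquad y^0=p^0.$$
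Unrolling gives (3) and (4) with
$$A_{t,k}=\operatorname{diag}(\mu^t)^{-1}\big(kP^k-(k-1)P^{k-1}\big)-J,\qquad A_k=D^{-1}\big(kQ^k-(k-1)Q^{k-1}\big),$$
where $Q=P-DJ$. The sum of the $A_k$ telescopes to zero, so the method is bias-corrected. Its matrix $A_1$ is the same as that of DFedPGP. By Lemma 2, it therefore has inexact consensus whenever $P$ has rank greater than one.
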